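\documentclass[a4paper]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bbm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Od}{\mathcal{O}_d}
\newcommand{\Obs}{\mathcal{C}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\LF}{L^2_{\mathcal{F}}}

\title{\textbf{A Short Proof of Stackelberg-Nash Controllability for Stochastic Heat Equations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

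\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
Elgrou and Oukdach proved that the backward stochastic heat equation is null controllable in the Stackelberg-Nash sense when the followers' penalties are large. We give a shorter proof, which works for all positive penalties and also covers the forward equation. The other hypotheses are unchanged. One leader acts on the whole diffusion term, the followers track the state on a common region meeting the region of the other leader, and the targets decay exponentially at the controlled time. In the backward case the followers also track the martingale component on the whole domain, with the same weights. The proof uses the sign of one It\^o identity twice, and the only Carleman estimate it quotes is the deterministic one of Fursikov and Imanuvilov. We also derive the six abstract duality theorems of Elgrou and Oukdach from a single identity, assuming that the linear system for the Nash equilibrium is invertible, as it is for large penalties.
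\end{abstract}

\section{Introduction}
Fix $T>0$ and a complete probability space $(\Omega,\mathcal F,\mathbb P)$ carrying a cylindrical Brownian motion $W$ on a Hilbert space $V$. Let $\{\mathcal F_t\}_{t\in[0,T]}$ be the augmented filtration of $W$. We study the forward equation
\begin{equation}\label{F}
\begin{cases}
dy=\big[\mathcal Ay+F(t)y+D_1u_1+\sum_{i=1}^mB_iv_i\big]\,dt+\big[G(t)y+D_2u_2\big]\,dW(t),\\
y(0)=y^0,
\end{cases}
\end{equation}
and the backward equation
\begin{equation}\label{B}
\begin{cases}
dy=\big[-\mathcal Ay+F(t)y+G(t)Y+D_1u_1+\sum_{i=1}^mB_iv_i\big]\,dt+\big[Y+D_2u_2\big]\,dW(t),\\
y(T)=y^0.
\end{cases}
\end{equation}
The leaders $u=(u_1,u_2)$ are chosen first. The followers $v=(v_1,\dots,v_m)$, each of which tracks its own target, answer with a Nash equilibrium. The leaders want the resulting state to take a prescribed value at the other end of the time interval, at the least cost.

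Hierarchical control of PDEs goes back to Lions \cite{Lions}. Araruna, Fern\'andez-Cara and Santos \cite{AFS} obtained Stackelberg-Nash null controllability for deterministic parabolic equations. They apply a Carleman estimate to the leader's adjoint state $\phi$ and to a combination $h$ of the followers' adjoint states, and then remove the local term in $h$, as in de Teresa \cite{dT}. Oukdach, Boulite, Elgrou and Maniar \cite{OBEM} carried this scheme over to forward stochastic parabolic equations. For coupled systems and for a fourth-order equation, see \cite{EO2,EOR}.

The work closest to ours is that of Elgrou and Oukdach \cite{EO}. They characterize exact, null and approximate controllability of \eqref{F} and \eqref{B} by observability properties \cite[Theorems 4.1--4.6]{EO}. They then prove their main result, the null controllability of the backward stochastic heat equation \cite[Theorem 5.2]{EO}. That proof starts from the stochastic Carleman estimates of Liu \cite{Liu} and of Tang and Zhang \cite{TZ}. It uses two nested cut-offs in space, a second family of Carleman weights with a cut-off in time, an absorption that requires large penalties for the followers, and a weighted Gronwall argument. The controls are obtained as weak limits from penalized problems.

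We reprove that result as Theorem \ref{thmB}. We keep its hypotheses on the regions, the tracking weights and the targets, and we drop the largeness of the penalties. We retain the general scheme of \cite{AFS} and simplify it in three places.
\begin{enumerate}[(1)]
\item In It\^o's formula for $\phi h$, the zero-order terms add up to a sum of squares $\mathcal E$. With a localized weight, this bounds the local term in $h$ by one application of the Cauchy--Schwarz inequality. With the weight $1$, it bounds the whole adjoint state, from any time up to the time of the datum. The nested cut-offs, the second family of weights and the largeness condition are then unnecessary.
\item The stochastic Carleman estimates, in both directions of time, follow from the deterministic one by subtracting a damped stochastic convolution (Lemma \ref{lemS}).
\item The optimal leaders are given directly by the Riesz representation theorem. One argument yields all six duality theorems (Theorem \ref{thmD}).
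\end{enumerate}
The same proof gives the forward result \cite[Theorem 5.1]{EO}, which is deduced there from \cite{OBEM}, again for all positive penalties.

Several ingredients are borrowed. The sign in (1) is the monotonicity familiar from forward-backward stochastic differential equations \cite{HP}. The integration by parts that takes the derivatives off $\phi$ appears in \cite{OBEM}. The statement of Lemma \ref{lemS} is due to \cite{TZ,Liu}, and Liu already derived the forward case from the deterministic estimate, by duality. Recently L\"u and Wang \cite{LW} transferred deterministic controllability to forward stochastic equations by lifting pathwise controls. Our proof of the lemma combines two standard devices, a damped Ornstein--Uhlenbeck process as in \cite{CF} and a weighted energy estimate of Davies--Gaffney type \cite{Davies}. The argument in (3) is the classical one of \cite{Douglas,DR}.

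Section \ref{sec2} sets up the problem, and Section \ref{sec3} solves the followers' game. Section \ref{sec4} contains the duality theorem. Section \ref{sec5} treats the two heat equations.

\section{Formulation of the problem}\label{sec2}
Let $\mathcal H,V,\mathcal U_1,\mathcal U_2,\mathcal V_1,\dots,\mathcal V_m$ be real Hilbert spaces, the first two separable. Let $\mathcal L_2^0$ be the space of Hilbert--Schmidt operators from $V$ to $\mathcal H$. The operator $\mathcal A$ generates a $C_0$-semigroup on $\mathcal H$. The operators $D_1:\mathcal U_1\to\mathcal H$, $D_2:\mathcal U_2\to\mathcal L_2^0$ and $B_i:\mathcal V_i\to\mathcal H$ are bounded. The processes $F$ and $G$ are adapted and essentially bounded, with $F(t)\in\mathcal L(\mathcal H)$, and with $G(t)\in\mathcal L(\mathcal H;\mathcal L_2^0)$ in \eqref{F} and $G(t)\in\mathcal L(\mathcal L_2^0;\mathcal H)$ in \eqref{B}. The subscript $\mathcal F$ marks spaces of adapted processes. The controls belong to
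\[
\mathcal U_T=\LF(0,T;\mathcal U_1\times\mathcal U_2),\qquad
\mathcal V_T=\LF(0,T;\mathcal V_1\times\dots\times\mathcal V_m).
\]
In Sections \ref{sec2}--\ref{sec4}, norms and inner products of random variables and processes include the expectation and, for processes, the time integral. The letter $C$ denotes a constant that may change between occurrences.

The tracking costs are described by numbers $\alpha_i,\widetilde\alpha_i,\beta_i>0$ and by bounded self-adjoint operators $K_i$ on $\mathcal H$, $\widetilde K_i$ on $\mathcal L_2^0$ and $R_i$ on $\mathcal V_i$, with $R_i\ge r_0>0$. The following notation lets us treat both equations at once.
\[
\begin{array}{c|c|c|c|c|c}
 &\sigma&(t_0,t_1)&\text{state }\by&\text{state space }\mathbb Y&N_i\\ \hline
\eqref{F}&1&(0,T)&y&\LF(0,T;\mathcal H)&\sqrt{\alpha_i}\,K_i\\[2pt]
\eqref{B}&-1&(T,0)&(y,Y)&\LF(0,T;\mathcal H\times\mathcal L_2^0)&
\operatorname{diag}\big(\sqrt{\alpha_i}\,K_i,\sqrt{\widetilde\alpha_i}\,\widetilde K_i\big)
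\end{array}
\]
Thus the datum is given at $t_0$ and the goal is prescribed at $t_1$. Put $\mathcal H_j=L^2_{\mathcal F_{t_j}}(\Omega;\mathcal H)$ for $j=0,1$. Each equation has a unique mild solution, and $(\by,y(t_1))\in\mathbb Y\times\mathcal H_1$ is a bounded linear function of $(y^0,u,v)\in\mathcal H_0\times\mathcal U_T\times\mathcal V_T$; see \cite[Chapters 3 and 4]{LZ}.

Given targets $\bd_i\in\mathbb Y$, the costs of the leaders and of the followers are
\[
J(u)=\tfrac12|u|^2,\qquad
J_i(u;v)=\tfrac12|N_i(\by-\bd_i)|^2+\tfrac{\beta_i}{2}\langle R_iv_i,v_i\rangle,\quad i=1,\dots,m.
\]
For fixed $u$, we call $v$ a \emph{Nash equilibrium} if each $v_i$ minimizes $J_i$ when the other followers are held fixed. Finally, let $\rho=\rho(t)$ be a positive deterministic weight with $\rho^{-1}$ bounded.

\begin{df}\label{def}
Suppose that the Nash equilibrium always exists and is unique, and let $y$ be the state that it produces. In the Stackelberg-Nash sense, the equation is optimally
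\begin{enumerate}[label=\textbf{\arabic*)}]
\item \emph{exactly controllable} if, for all $y^0\in\mathcal H_0$, $y^1\in\mathcal H_1$ and $\bd_i$ with $\rho\bd_i\in\mathbb Y$, the set $\{u:y(t_1)=y^1\}$ contains a minimizer $\widehat u$ of $J$ on that set, and
\begin{equation}\label{cost}
|\widehat u|\le C\delta,\qquad\text{where}\quad
\delta^2=|y^0|^2+|y^1|^2+\sum_{i=1}^m|\rho N_i\bd_i|^2;
\end{equation}
\item \emph{null controllable} if the same holds with $y^1=0$;
\item \emph{approximately controllable} if, for all $y^0\in\mathcal H_0$, $y^1\in\mathcal H_1$, $\bd_i\in\mathbb Y$ and $\varepsilon>0$, the set $\{u:|y(t_1)-y^1|^2\le\varepsilon\}$ contains a minimizer of $J$ on that set.
\end{enumerate}
\end{df}
These are the notions of \cite[Definitions 4.1 and 4.2]{EO}, with the cost estimate included.

\section{The Nash equilibrium and its characterization}\label{sec3}
Write $\by=\mathbf q+\sum_j\Lambda_jv_j$, where $\mathbf q$ is the state for $v=0$ and the operators $\Lambda_j$ are linear and bounded. Since $J_i$ is convex and quadratic in $v_i$, the followers are in equilibrium exactly when
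\begin{equation}\label{nash}
\beta_iR_iv_i+\Lambda_i^*N_i^2(\by-\bd_i)=0,\qquad i=1,\dots,m.
\end{equation}
This is the linear system $\mathcal Mv=\big(\Lambda_i^*N_i^2(\bd_i-\mathbf q)\big)_i$, where
\[
(\mathcal Mv)_i=\beta_iR_iv_i+\Lambda_i^*N_i^2\sum_j\Lambda_jv_j .
\]

\begin{prop}\label{propN}
The operator $\mathcal M$ is invertible on $\mathcal V_T$, so that the Nash equilibrium exists and is unique, in each of the following cases:
\begin{enumerate}[(a)]
\item all the $\beta_i$ are sufficiently large;
\item $N_i=\sqrt{\alpha_i}\,N$ with $N$ independent of $i$, and the $\beta_i>0$ are arbitrary.
\end{enumerate}
\end{prop}
\begin{proof}
We have $\langle\mathcal Mv,v\rangle\ge(r_0\min_i\beta_i-C)|v|^2$ with $C$ independent of the $\beta_i$. In case (b),
\[
\sum_i\frac1{\alpha_i}\langle(\mathcal Mv)_i,v_i\rangle
=\sum_i\frac{\beta_i}{\alpha_i}\langle R_iv_i,v_i\rangle+\Big|N\sum_j\Lambda_jv_j\Big|^2 .
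\]
The Lax--Milgram theorem applies in both cases.
\end{proof}
Case (a) is proved in \cite{EO}. Case (b) expresses that the followers play a weighted potential game in the sense of \cite{MS}.

For $\xi\in\mathcal H_1$ and $f\in\mathbb Y$, consider the adjoint equation with $\phi(t_1)=\xi$:
\begin{equation}\label{adj}
\begin{aligned}
&\text{for \eqref{F}:}&& d\phi=[-\mathcal A^*\phi-F^*\phi-G^*\Phi+f]\,dt+\Phi\,dW,\\
&\text{for \eqref{B}:}&& d\phi=[\mathcal A^*\phi-F^*\phi+f^1]\,dt+\Phi\,dW,\qquad \Phi=f^2-G^*\phi,\quad f=(f^1,f^2).
\end{aligned}
\end{equation}
It is well posed. It\^o's formula for $\langle y,\phi\rangle_{\mathcal H}$, justified as usual by Yosida approximation, gives in both cases
\begin{equation}\label{ito}
\sigma\langle y(t_1),\xi\rangle-\sigma\langle y^0,\phi(t_0)\rangle
=\langle u,(D_1^*\phi,D_2^*\Phi)\rangle+\sum_i\langle v_i,B_i^*\phi\rangle+\langle\by,f\rangle .
\end{equation}
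Taking $y^0=0$ and $u=0$, we see that
\begin{equation}\label{star}
B_i^*\phi=-\Lambda_i^*f\qquad\text{when }\xi=0 .
\end{equation}

\begin{rmk}
Let $z_i$ solve \eqref{adj} with $\xi=0$ and $f=-N_i^2(\by-\bd_i)$. By \eqref{star}, condition \eqref{nash} says that $v_i=-\beta_i^{-1}R_i^{-1}B_i^*z_i$. Hence the solutions of the coupled optimality systems of \cite[Section 4]{EO} are exactly the equilibrium states. We will not need the $z_i$.
\end{rmk}

\section{Characterization of controllability}\label{sec4}
Throughout this section $\mathcal M$ is invertible. The coupled adjoint system consists of \eqref{adj} together with
\begin{equation}\label{couple}
f=\sum_iN_i^2\bpsi_i,\qquad \bpsi_i=\Lambda_i\widetilde v_i,\qquad \beta_iR_i\widetilde v_i=B_i^*\phi .
\end{equation}
Its observation is $\Obs\xi=(D_1^*\phi,D_2^*\Phi)\in\mathcal U_T$.

\begin{prop}\label{propD}
System \eqref{adj}, \eqref{couple} has a unique solution, which is a bounded linear function of $\xi\in\mathcal H_1$. Every equilibrium state satisfies
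\begin{equation}\label{dual}
\sigma\langle y(t_1),\xi\rangle
=\sigma\langle y^0,\phi(t_0)\rangle+\langle u,\Obs\xi\rangle+\sum_i\langle N_i\bd_i,N_i\bpsi_i\rangle .
\end{equation}
\end{prop}
\begin{proof}
Let $\phi^0$ solve \eqref{adj} with $f=0$. By \eqref{star}, $B_j^*\phi=B_j^*\phi^0-\Lambda_j^*f$ for every $f$. So \eqref{couple} reduces to $\mathcal M^*\widetilde v=(B_j^*\phi^0)_j$, which proves the first assertion. Pairing \eqref{nash} with $\widetilde v_i$ gives
$\langle v_i,B_i^*\phi\rangle+\langle\by,N_i^2\bpsi_i\rangle=\langle N_i\bd_i,N_i\bpsi_i\rangle$.
Sum over $i$ and substitute in \eqref{ito}.
\end{proof}

\begin{thm}\label{thmD}
Assume that $\mathcal M$ is invertible. In the sense of Definition \ref{def}, each of the equations \eqref{F} and \eqref{B} is
\begin{enumerate}[label=\textbf{\arabic*)}]
\item exactly controllable if and only if $\;|\xi|^2+\sum_i|\rho^{-1}N_i\bpsi_i|^2\le C|\Obs\xi|^2$ for all $\xi\in\mathcal H_1$;
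\item null controllable if and only if $\;|\phi(t_0)|^2+\sum_i|\rho^{-1}N_i\bpsi_i|^2\le C|\Obs\xi|^2$ for all $\xi\in\mathcal H_1$;
\item approximately controllable if and only if $\Obs$ is injective.
\end{enumerate}
In each case the optimal leaders are unique.
\end{thm}
\begin{proof}
By \eqref{dual}, we have $y(t_1)=y^1$ if and only if, for all $\xi$,
\begin{equation}\label{L}
\langle u,\Obs\xi\rangle=L(\xi):=\sigma\langle y^1,\xi\rangle-\sigma\langle y^0,\phi(t_0)\rangle-\sum_i\langle N_i\bd_i,N_i\bpsi_i\rangle .
\end{equation}
Suppose that the inequality in 1) or 2) holds. Then $|L(\xi)|\le C\delta|\Obs\xi|$ by the Cauchy--Schwarz inequality; here we use $|\phi(t_0)|\le C|\xi|$ in 1) and $y^1=0$ in 2). Hence $\Obs\xi\mapsto L(\xi)$ is a well-defined bounded functional on the range of $\Obs$. It is represented by an element $\widehat u$ of the closure of that range, with $|\widehat u|\le C\delta$. Any other solution of \eqref{L} differs from $\widehat u$ by a vector orthogonal to the range, so $\widehat u$ is the unique minimizer of $J$.

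Conversely, fix $\xi$ and choose $\bd_i=-\rho^{-2}\bpsi_i$. Take $(y^0,y^1)=(0,\sigma\xi)$ in 1) and $(y^0,y^1)=(-\sigma\phi(t_0),0)$ in 2). Then $L(\xi)$ and $\delta^2$ both equal the left-hand side of the desired inequality. By \eqref{L} and \eqref{cost}, $\delta^2\le C\delta|\Obs\xi|$, as required.

For 3), the map $u\mapsto y(t_1)$ is affine with linear part $\sigma\Obs^*$, by \eqref{dual}. Its range is therefore dense if and only if $\Obs$ is injective. In that case the admissible leaders form a nonempty closed convex set, which has a unique element of least norm.
\end{proof}

\section{Applications to stochastic heat equations}\label{sec5}
Let $\G\subset\mathbb R^n$ be a bounded domain with $C^4$ boundary, and put $Q=(0,T)\times\G$. Let $\G_0,\G_1,\dots,\G_m$ and $\Od$ be nonempty open subsets of $\G$ with
\begin{equation}\label{geom}
\G_0\cap\Od\neq\emptyset .
\end{equation}
Let $W$ be one-dimensional and let $a_1,a_2\in L^\infty_{\mathcal F}(0,T;L^\infty(\G))$. All equations below carry homogeneous Dirichlet conditions, and we omit $dx$ and $dt$ in integrals. We use the abstract setting with
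\[
\mathcal H=\mathcal U_2=L^2(\G),\quad \mathcal U_1=L^2(\G_0),\quad \mathcal V_i=L^2(\G_i),\quad \mathcal A=\Delta,\quad F=a_1,\quad G=a_2 .
\]
The operators $D_1$ and $B_i$ extend by zero, and $D_2$ and $R_i$ are identities. In particular,
\[
|\Obs\xi|^2=\E\iint_Q\big(\one_{\G_0}\phi^2+\Phi^2\big).
\]

\subsection{The forward stochastic heat equation}
Here the state equation and the followers' costs are
\begin{gather}
dy-\Delta y\,dt=\Big[a_1y+u_1\one_{\G_0}+\sum_iv_i\one_{\G_i}\Big]dt+[a_2y+u_2]\,dW,\qquad y(0)=y^0,\label{heatF}\\
J_i=\frac12\,\E\iint_Q\Big(\alpha_i\one_{\Od}|y-y_{i,d}|^2+\beta_i\one_{\G_i}v_i^2\Big).\notag
\end{gather}
With $\bpsi_i=\psi_i$ and $h=\sum_i\alpha_i\psi_i$, the coupled adjoint system reads
\begin{equation}\label{adjF}
\begin{cases}
d\phi+\Delta\phi\,dt=[-a_1\phi-a_2\Phi+\one_{\Od}h]\,dt+\Phi\,dW,&\phi(T)=\xi,\\
d\psi_i-\Delta\psi_i\,dt=[a_1\psi_i+\beta_i^{-1}\one_{\G_i}\phi]\,dt+a_2\psi_i\,dW,&\psi_i(0)=0.
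\end{cases}
\end{equation}

\begin{thm}\label{thmF}
Assume \eqref{geom}, and let $\alpha_i,\beta_i>0$ be arbitrary. There is $\kappa>0$ such that \eqref{heatF}, with the above costs, is optimally null controllable at time $T$ in the Stackelberg-Nash sense for the weight $\rho(t)=e^{\kappa/(T-t)}$.
\end{thm}

\subsection{The backward stochastic heat equation}
Here the state equation and the followers' costs are
\begin{gather}
dy+\Delta y\,dt=\Big[a_1y+a_2Y+u_1\one_{\G_0}+\sum_iv_i\one_{\G_i}\Big]dt+[Y+u_2]\,dW,\qquad y(T)=y^0,\label{heatB}\\
J_i=\frac12\,\E\iint_Q\Big(\alpha_i\one_{\Od}|y-y_{i,d}|^2+\alpha_i|Y-Y_{i,d}|^2+\beta_i\one_{\G_i}v_i^2\Big).\notag
\end{gather}
This form of $J_i$, together with \eqref{geom}, is precisely the structural hypothesis of \cite[Theorem 5.2]{EO}. With $\bpsi_i=(\psi_i,\Psi_i)$ and $(h,H)=\sum_i\alpha_i(\psi_i,\Psi_i)$, the coupled adjoint system reads
\begin{equation}\label{adjB}
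\begin{cases}
d\phi-\Delta\phi\,dt=[-a_1\phi+\one_{\Od}h]\,dt+\Phi\,dW,\qquad\Phi=H-a_2\phi,&\phi(0)=\xi,\\
d\psi_i+\Delta\psi_i\,dt=[a_1\psi_i+a_2\Psi_i+\beta_i^{-1}\one_{\G_i}\phi]\,dt+\Psi_i\,dW,&\psi_i(T)=0.
\end{cases}
\end{equation}

\begin{thm}\label{thmB}
Assume \eqref{geom}, and let $\alpha_i,\beta_i>0$ be arbitrary. There is $\kappa>0$ such that \eqref{heatB}, with the above costs, is optimally null controllable at time $0$ in the Stackelberg-Nash sense for the weight $\rho(t)=e^{\kappa/t}$.

Explicitly, let $y^0\in L^2_{\mathcal F_T}(\Omega;L^2(\G))$ and $\rho y_{i,d},\rho Y_{i,d}\in\LF(0,T;L^2(\G))$. Every pair of leaders determines a unique Nash equilibrium. There are pairs whose equilibrium state satisfies $y(0)=0$ a.s., and exactly one of them minimizes $J$. It satisfies
\[
J(\widehat u)\le C\Big[\E\int_\G|y^0|^2+\sum_i\E\iint_Q\rho^2\big(\one_{\Od}y_{i,d}^2+Y_{i,d}^2\big)\Big].
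\]
\end{thm}

Both problems fall under case (b) of Proposition \ref{propN}. By Theorem \ref{thmD}, both theorems are therefore consequences of the following inequality.

\begin{prop}\label{propO}
Assume \eqref{geom}, and let $\alpha_i,\beta_i>0$. There are $\kappa,C>0$ such that, for $\rho(t)=e^{\kappa/|t-t_1|}$, every solution of \eqref{adjF} or \eqref{adjB} satisfies
\begin{equation}\label{obs}
\E\int_\G\phi(t_0)^2+\sum_i\E\iint_Q\rho^{-2}|\bpsi_i|^2\le C|\Obs\xi|^2 .
\end{equation}
\end{prop}

\begin{rmk}
The weight in \cite{EO} has the same form $e^{\kappa/t}$, up to factors bounded above and below. In the proof below, $\kappa$ depends on $\alpha_i$ and $\beta_i$ only through an upper bound for $\sum_i\alpha_i/\beta_i$.
\end{rmk}

\subsection{Proof of the observability inequality \eqref{obs}}
Fix a nonempty open set $\mathcal B\Subset\G_0\cap\Od$. We quote the following estimate from \cite[Chapter I, Lemmas 1.1 and 1.2]{FI}; see also \cite{FG}.

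\begin{lm}[Fursikov--Imanuvilov]\label{lemFI}
There are a positive function $\nu\in C^2(\overline\G)$ and constants $C,\lambda_0>0$ with the following property. For $\lambda\ge\lambda_0$, put
\[
s=\frac{\lambda}{t(T-t)},\qquad\theta=e^{-s\nu(x)} .
\]
Then, for either sign and every $q\in L^2(0,T;H^2(\G)\cap H^1_0(\G))\cap H^1(0,T;L^2(\G))$,
\[
\iint_Q\theta^2\big(s^3q^2+s|\nabla q|^2\big)\le C\iint_Q\theta^2\big(\one_{\mathcal B}s^3q^2+|q_t\pm\Delta q|^2\big).
\]
\end{lm}

We take $\lambda_0\ge\max(1,T^2/4)$, so that $s\ge1$ and $|s_t|\le Ts^2$. For every $k$, the function $\theta s^k$ is bounded. Set
\[
I(z)=\E\iint_Q\theta^2\big(s^3z^2+s|\nabla z|^2\big).
\]
The next lemma contains the two stochastic estimates that \cite{EO} quotes from \cite{Liu,TZ}. A reader who accepts those may skip its proof.

\begin{lm}\label{lemS}
Let $\epsilon=\pm1$ and $f,Z\in\LF(0,T;L^2(\G))$. Suppose that $z\in\LF(0,T;H^1_0(\G))$ satisfies $dz-\epsilon\Delta z\,dt=f\,dt+Z\,dW$. Then, for $\lambda\ge\lambda_0$ and with $C$ independent of $\lambda$,
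\[
I(z)\le C\,\E\iint_Q\theta^2\big(\one_{\mathcal B}s^3z^2+f^2+s^2Z^2\big).
\]
\end{lm}
\begin{proof}
Let $w=\theta^2s^2$. Choose $K\ge1$, independent of $\lambda$, with $|w_t|+|\nabla w|^2/w\le Ks^2w$. For $t,r\in(0,T)$, define
\[
U(t,r)=\epsilon\,\one_{\{\epsilon(t-r)>0\}}\exp\Big(-K\Big|\int_r^ts^2\Big|\Big)\,e^{|t-r|\Delta},
\qquad \eta(t)=\int_0^TU(t,r)Z(r)\,dW(r).
\]
For each $t$ this is an ordinary It\^o integral, since $U$ is deterministic. We will not need $\eta$ to be adapted.

\textbf{Step 1.} We bound $\eta$. For $g\in L^2(\G)$, the function $p(t)=U(t,r)g$ solves $\epsilon p_t=\Delta p-Ks^2p$ where $\epsilon(t-r)>0$. On that interval,
\[
\epsilon\frac{d}{dt}\int_\G wp^2
=\int_\G\big(\epsilon w_tp^2-2p\nabla w\cdot\nabla p-2w|\nabla p|^2-2Ks^2wp^2\big)
\le-\int_\G w\big(s^2p^2+|\nabla p|^2\big).
\]
Hence $\iint_Qw(s^2p^2+|\nabla p|^2)\le\int_\G w(r)g^2$. It\^o's isometry and Tonelli's theorem give
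\begin{equation}\label{eta}
I(\eta)\le\E\iint_Q\theta^2\big(s^4\eta^2+s^2|\nabla\eta|^2\big)\le\E\iint_Q\theta^2s^2Z^2 .
\end{equation}
Also $\eta\in L^2(\Omega\times Q)$, because $\|U(t,r)\|\le1$.

\textbf{Step 2.} We show that $q=z-\eta$ solves a pathwise equation. Use the subscript $k$ for the coefficient along the $k$-th Dirichlet eigenfunction of $-\Delta$, with eigenvalue $\mu_k$. Let $A$ be a primitive of $\mu_k+Ks^2$ on $(0,T)$. Then $e^{\epsilon A(t)}\eta_k(t)$ equals $\int_0^te^{A}Z_k\,dW$ if $\epsilon=1$, and $-\int_t^Te^{-A}Z_k\,dW$ if $\epsilon=-1$. In both cases its increments are those of $\int e^{\epsilon A}Z_k\,dW$. On the other hand,
\[
d(e^{\epsilon A}z_k)=e^{\epsilon A}(f_k+\epsilon Ks^2z_k)\,dt+e^{\epsilon A}Z_k\,dW .
\]
Subtracting, we find $q_k'+\epsilon\mu_kq_k=f_k+\epsilon Ks^2\eta_k$. That is, almost surely,
\[
q_t-\epsilon\Delta q=f+\epsilon Ks^2\eta\qquad\text{in }Q .
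\]
Take $\chi_j\in C_c^\infty((0,T);[0,1])$ equal to $1$ on $[1/j,T-1/j]$, with $|\chi_j'|\le Cs$. By parabolic regularity, Lemma \ref{lemFI} applies to $\chi_jq$ along almost every path. The additional term $\theta\chi_j'q$ tends to $0$ in $L^2(Q)$ by dominated convergence. Letting $j\to\infty$ and taking expectations, we obtain
\[
I(q)\le C\,\E\iint_Q\theta^2\big(\one_{\mathcal B}s^3q^2+f^2+s^4\eta^2\big).
\]
Since $z=q+\eta$, the lemma follows from \eqref{eta}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propO}]
Put $b=\sum_i\alpha_i\beta_i^{-1}\one_{\G_i}\ge0$, and in the case of \eqref{adjF} put $H=a_2h$. Summing the equations for the $\psi_i$, we have in both cases
\[
d\phi+\sigma\Delta\phi\,dt=f_1\,dt+\Phi\,dW,\qquad dh-\sigma\Delta h\,dt=f_2\,dt+H\,dW,
\]
where
\[
\begin{array}{lll}
\text{for \eqref{adjF}:}&f_1=-a_1\phi-a_2\Phi+\one_{\Od}h,&f_2=a_1h+b\phi,\\[2pt]
\text{for \eqref{adjB}:}&f_1=-a_1\phi+\one_{\Od}h,&f_2=a_1h+a_2H+b\phi.
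\end{array}
\]
Both $\phi$ and $h$ lie in $\LF(\Omega;C([0,T];L^2(\G)))\cap\LF(0,T;H^1_0(\G))$, by the usual theory \cite{LZ}. Recalling that $H=\Phi+a_2\phi$ in \eqref{adjB}, we see that
\begin{gather}
|f_1|+|f_2|+|H|\le C(|\phi|+|h|+|\Phi|),\label{lower}\\
\mathcal E:=hf_1+\phi f_2+\Phi H=
\begin{cases}
\one_{\Od}h^2+b\phi^2&\text{for \eqref{adjF}},\\
\one_{\Od}h^2+b\phi^2+H^2&\text{for \eqref{adjB}}.
\end{cases}\label{sign}
\end{gather}
Let $w\in C^1([0,T];C^2(\overline\G))$ be deterministic. Integration by parts gives
\[
\int_\G w(\phi\Delta h-h\Delta\phi)=\int_\G\nabla w\cdot(h\nabla\phi-\phi\nabla h)=-\int_\G\phi\,(h\Delta w+2\nabla w\cdot\nabla h).
\]
So It\^o's formula yields, for $0\le t\le t'\le T$,
\begin{equation}\label{key}
\Big[\E\int_\G w\phi h\Big]_t^{t'}
=\E\int_t^{t'}\!\!\int_\G\Big\{w\,\mathcal E+\phi\big[(w_t-\sigma\Delta w)h-2\sigma\nabla w\cdot\nabla h\big]\Big\}.
\end{equation}
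We use this identity twice.

\textbf{Step 1. A localized weight.} Let $X=I(\phi)+I(h)$, which is finite. By Lemma \ref{lemS} and \eqref{lower},
\[
X\le C\,\E\iint_Q\theta^2\big[\one_{\mathcal B}s^3(\phi^2+h^2)+s^2(\phi^2+h^2+\Phi^2)\big].
\]
Fix $\lambda$ so large that the terms $s^2(\phi^2+h^2)$ are absorbed by $X$. From now on, constants may depend on $\lambda$. Choose $\zeta\in C_c^\infty(\G_0\cap\Od)$ with $\zeta\ge\one_{\mathcal B}$, and let $w=\zeta\theta^2s^3$. Then
\[
X\le C|\Obs\xi|^2+C\,\E\iint_Qwh^2 .
\]
The weight $w$ vanishes at $t=0$ and $t=T$, and $|w_t|+|\Delta w|+|\nabla w|\le C\theta^2s^5\one_{\G_0}\le C\theta\one_{\G_0}$. Hence \eqref{sign} and \eqref{key} give
\[
\E\iint_Qwh^2\le\E\iint_Qw\,\mathcal E\le C\,\E\iint_Q\one_{\G_0}|\phi|\,\theta\big(|h|+|\nabla h|\big)\le C|\Obs\xi|\,X^{1/2}.
\]
It follows that
\begin{equation}\label{X}
X\le C|\Obs\xi|^2 .
\end{equation}

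\textbf{Step 2. The weight $1$.} For $t\in(0,T)$, let $S_t$ be the interval with endpoints $t$ and $t_0$. Since $h(t_0)=0$, identity \eqref{key} with $w=1$ gives
\[
\E\int_{S_t}\int_\G\mathcal E=\sigma\,\E\int_\G\phi(t)h(t)\le\E\int_\G\big(\phi(t)^2+h(t)^2\big).
\]
On $S_t$, the process $\phi$ solves a well-posed equation with datum $\phi(t)$. Its sources are $\one_{\Od}h$ and, in \eqref{adjB}, also $H$. By \eqref{sign}, their squares are at most $\mathcal E$. Each $\bpsi_i$ solves a well-posed equation on $S_t$ with zero datum at $t_0$ and source $\beta_i^{-1}\one_{\G_i}\phi$. The standard energy estimates, applied first to $\phi$ and then to the $\bpsi_i$, therefore give
\begin{equation}\label{tail}
\E\int_\G\phi(t_0)^2+\sum_i\E\int_{S_t}\int_\G|\bpsi_i|^2\le C\,\E\int_\G\big(\phi(t)^2+h(t)^2\big),
\end{equation}
with $C$ independent of $t$.

It remains to average \eqref{tail} in $t$. Put $\kappa=\lambda\max\nu/T$, $\tau=|t-t_1|$ and $g(\tau)=e^{-2\kappa/\tau}=\rho(t)^{-2}$. Since $s=\frac\lambda T\big(\frac1\tau+\frac1{T-\tau}\big)$, for $\tau\le T/2$ we have $g(\tau)\le e^{4\kappa/T}\theta^2$, and so
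\[
g'(\tau)=2\kappa\tau^{-2}g(\tau)\le C\theta^2s^3 .
\]
Multiply \eqref{tail} by $g'(\tau)$ and integrate over $0<\tau<T/2$. The right-hand side is at most $CX$. On the left, by Fubini's theorem, $\phi(t_0)^2$ receives the weight $g(T/2)$, and $|\bpsi_i(r)|^2$ receives the weight
\[
\min\{\rho(r)^{-2},g(T/2)\}\ge g(T/2)\,\rho(r)^{-2}.
\]
Together with \eqref{X}, this proves \eqref{obs}, and with it Theorems \ref{thmF} and \ref{thmB}.
\end{proof}

\end{document}
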